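# Lower Bounds on the Perturbation Cycle Length of SPSA Actor-Critic Algorithms for Average Cost Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how short a deterministic cycle of $\pm1$ perturbations can be in the actor-critic algorithms of (Abdulla & Bhatnagar, 2005), for average cost problems with $s\ge2$ states and action sets $[-1,1]^N$. Those algorithms use Hadamard cycles of length at most $2N$. Under the step-size conditions of §2, the answer depends on the limit $\beta$ of the critic's step-size times the number of critic updates per actor update.

Suppose $0<\beta<\infty$, as happens when both quantities are constant. The length must then be a multiple of $2^{sN}$ for the one-simulation algorithm, and of $2^{sN-1}$ for the two-simulation algorithm. For any other length, each cycle fails on a problem with costs in $[0,1]$ and a single stationary point: for all small perturbation sizes, the average cost almost surely exceeds the optimum by $1/24$ infinitely often. For smooth problems with positive transition probabilities, the bound is attained exactly when $\beta$ is small, and within a factor depending only on $\beta$ otherwise. The least length is $\Theta(sN)$ when $\beta=\infty$ and, among zero-mean cycles, $\Theta(N)$ when $\beta=0$.

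**Keywords**

Actor-critic algorithms, Markov decision processes, simultaneous perturbation stochastic approximation, deterministic perturbations, Hadamard matrices, lower bounds.

## 1 Introduction

When the transitions of a Markov Decision Process (MDP) can be simulated but their probabilities are unknown, policy iteration can be replaced by two coupled recursions, see (Konda & Borkar, 1999). A critic estimates the differential cost of the current policy, while an actor uses the estimate to adjust that policy.

Simultaneous perturbation stochastic approximation (SPSA) estimates a gradient from two measurements (Spall, 1992), or one (Spall, 1997), by perturbing all parameters with random signs. In (Bhatnagar *et al.*, 2003), the signs were replaced by deterministic cycles of two kinds. Lexicographic cycles have length exponential in the number $D$ of parameters, whereas Hadamard cycles have length $O(D)$. Other constructions appear in (Prashanth *et al.*, 2018). For measurements without memory, (Chandramouli *et al.*, 2017) showed that the least length of a real-valued cycle with zero-mean, orthogonal components is $D+1$. This rank bound is the strongest earlier lower bound on SPSA cycle length that we know of.

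An SPSA actor for discounted MDPs was proposed in (Bhatnagar & Kumar, 2004). The average cost algorithms of (Abdulla & Bhatnagar, 2005) combine such an actor with Hadamard cycles and perform $L$ critic updates per actor update. Each state reads only its own critic value and that of a reference state. The cycle length is chosen from the action dimension $N$ alone, although there are $D=sN$ parameters.

The analysis there takes the critic to have caught up with each perturbed policy (its Lemma 2), and expands a state's value in that state's action only (its equation (21)). However, the critic also responds to earlier perturbations and to those of other states. We determine how long a cycle must be to cancel these responses. Write $b(n)$ for the critic's step-size, and let the number of critic updates $L(n)$ vary. Under Assumptions (A) and (B) of §2, the results for the algorithm with $r\in\{1,2\}$ simulations are as follows.

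| $\beta=\lim L(n)b(n)$ | Necessary for convergence on all MDPs | Length attained |
|---|---|---|
| $0$ (zero-mean cycles) | length at least $2N+1$ | less than $8N$ |
| in $(0,\infty)$ | length divisible by $2^{sN+1-r}$ | $2^{sN+1-r}$ for small $\beta$; $d_0(\beta)2^{sN}$ for every $\beta$ |
| $\infty$ | length at least $sN+2-r$ | at most $2sN$ |

The middle row is the main result. It shows that the exponential saving of Hadamard cycles is lost when the critic lags, however the signs are chosen. With 51 states and scalar actions, the size of the basic experiment in (Abdulla & Bhatnagar, 2005), a general guarantee requires length at least $2^{50}$. The lengths proposed there are below the necessary ones in all three rows.

Several ingredients come from earlier work. The divisibility statement in Lemma 1 belongs to the theory of shift-invariant protocol sequences, see (Zhang *et al.*, 2009) and (Shum *et al.*, 2009). Giving different parameters different frequencies is standard in extremum seeking, see (Ariyur & Krstić, 2003) and (Lauand & Meyn, 2022). The matrix $\Omega$ below is a discrete analogue of the coefficients in (Dürr *et al.*, 2013). We average using the Poisson equation method of (Benveniste *et al.*, 1990), and our use of Sard's theorem is in the spirit of (Tadić & Doucet, 2017). Our contribution is to prove that convergence forces all cross-correlations to vanish, and to find cycles of matching length that give descent on every MDP in the class.

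The algorithms and assumptions are given in §2 and the perturbation sequences in §3. The averaged actor recursion is derived in §4. We prove the lower bounds in §5 and the matching convergence results in §6, and conclude in §7.

## 2 Framework and General Algorithm

The states are $1,\dots,s$, with $s\ge2$ and reference state $i_0$. Each state has action set $[-1,1]^N$, so a stationary policy is a point $\pi\in[-1,1]^D$ with $D=sN$. We index its coordinates by $u,v$, and write $i(u)$ for the state to which $u$ belongs.

**Assumption (A):** The transition probabilities $p(i,x,j)$ and costs $K(i,x,j)$ are infinitely differentiable in the action $x$, with $p>0$ and $0\le K\le1$.

This class is contained in that of (Abdulla & Bhatnagar, 2005), so our lower bounds hold for the larger class too.

Let $P_\pi$, $\bar K_\pi$, $q_\pi$ and $\lambda_\pi$ be the transition matrix, expected cost vector, stationary distribution and average cost under $\pi$. Put
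$$A_\pi=P_\pi-I-\mathbf 1e_{i_0}^T,\qquad \ell_i=e_i+e_{i_0}.$$
The differential cost $h_\pi$, normalized by $h_\pi(i_0)=\lambda_\pi$, solves $A_\pi h_\pi+\bar K_\pi=0$. Let $g_v(\pi)$ be the derivative in $\pi_v$ of entry $i(v)$ of $\bar K_\pi+P_\pi h$, with $h$ held fixed at $h_\pi$. Differentiating the Poisson equation and multiplying by $q_\pi^T$ gives
$$\partial_v\lambda_\pi=q_\pi(i(v))\,g_v(\pi).\tag{1}$$
Let $M$ be the set of stationary points, namely the policies at which the projection of $-\nabla\lambda_\pi$ on the tangent cone of the cube is zero.

A *cycle* of length $d$ is a $d$-periodic sequence $\Delta(n)\in\{\pm1\}^D$. Let $\Pi$ denote coordinatewise projection on $[-1,1]$, and fix $0<\delta\le1$. The perturbed policies are $\pi^\pm(n)=\Pi(\pi(n)\pm\delta\Delta(n))$. The critic $h^\pm(n+1)$ is obtained from $h^\pm(n)$ by $L(n)$ sweeps, each updating all states simultaneously:
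$$h(i)\leftarrow h(i)+b(n)\big(K(i,x_i,\eta_i)+h(\eta_i)-h(i)-h(i_0)\big).\tag{2}$$
Here $x_i$ is the action of $\pi^\pm(n)$ in state $i$, and the $\eta_i\sim p(i,x_i,\cdot)$ are fresh independent samples. The actor then performs
$$\pi(n+1)=\Pi\big(\pi(n)-c(n)Y(n)\big).\tag{3}$$
In the one- and two-simulation algorithms ACA-1 and ACA-2, respectively,
$$Y_u(n)=\Delta_u(n)\frac{\ell_{i(u)}^Th^+(n+1)}{\delta},\qquad Y_u(n)=\Delta_u(n)\frac{\ell_{i(u)}^T\big(h^+(n+1)-h^-(n+1)\big)}{2\delta}.$$

Put $\beta(n)=L(n)b(n)$. We distinguish three regimes, each with an effective actor step-size $a(n)$.

- **Slow critic:** $\beta(n)\to0$. Here $a(n)=c(n)\beta(n)$.
- **Lagging critic:** $\beta(n)\to\beta\in(0,\infty)$ and $b(n)\to b\ge0$. Here $a(n)=c(n)$. If $b>0$, then $L(n)$ is eventually a constant $L$.
- **Fast critic:** $\beta(n)\to\infty$. Here $a(n)=c(n)$.

**Assumption (B):** One of these regimes holds, and $0<b(n)\le1/2$. The sequences $c(n)$ and $a(n)$ are positive and nonincreasing, with $\sum c(n)^2<\infty$ and $\sum a(n)=\infty$.

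For example, take $c(n)=1/n$. The critic is lagging if $L=100$ and $b=0.01$. It is also lagging if $b(n)=n^{-2/3}$ and $L(n)=\lceil n^{2/3}\rceil$ for large $n$.

Fix $s$, $N$, the algorithm and the step-sizes. We call a cycle *consistent* if it has the following property for every MDP satisfying (A) and every $\eta>0$. For all sufficiently small $\delta$ and all initial values, the limit points of $\pi(n)$ almost surely lie within $\eta$ of $M$. This is the conclusion of Theorem 1 of (Abdulla & Bhatnagar, 2005).

We say that a cycle *fails* if there is an MDP satisfying (A), with $M$ a single point, such that for all sufficiently small $\delta$ and all initial values,
$$\lambda_{\pi(n)}>\min_\pi\lambda_\pi+\tfrac1{24}\quad\text{infinitely often, almost surely.}$$
A cycle that fails is not consistent.

**Remark 1.** The original conditions, with $L$ fixed and both step-sizes square summable, give $\sum c(n)\beta(n)<\infty$. They have to be changed, as the following example shows. Run ACA-2 from zero on a one-state problem with cost $\frac12+\epsilon\sum_vx_v$, with $b(n)\le1$ and $c(n)$ nonincreasing. Then $z(n)=(h^+(n)-h^-(n))/\delta$ satisfies
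$$|z(n)|\le2N\epsilon,\qquad |z(n+1)-z(n)|\le4N\epsilon\beta(n).$$
If $\Delta_u$ has mean zero, summation by parts bounds all partial sums of $c(n)Y_u(n)=c(n)\Delta_u(n)z(n+1)$ by $O(\epsilon)$, uniformly in $\delta$. For small $\epsilon$, therefore, $|\pi_u(n)|\le1/2$ for all $n$, although $M=\{-\mathbf 1\}$.

## 3 Construction for Uncorrelated Perturbation Sequences

Let $\bar\Delta_u$ be the mean of $\Delta_u$ over a period. We call $\Delta_u$ *balanced* if $\bar\Delta_u=0$, and the cycle balanced if all its components are. Define
$$R_{uv}(k)=\frac1d\sum_{m=0}^{d-1}\Delta_u(m)\Delta_v(m-k),\qquad S_u(m)=\sum_{k=0}^{m-1}\Delta_u(k),\qquad \Omega_{uv}=-\frac1d\sum_{m=0}^{d-1}S_u(m)\Delta_v(m).$$
If $\Delta_u$ is balanced, then $S_u$ is periodic. Summing $S_u(m+1)^2-S_u(m)^2$ over a period then gives $\Omega_{uu}=1/2$.

**Lemma 1** (cf. (Zhang *et al.*, 2009)) *Suppose $R_{uv}(k)=0$ for all $k$ and all $u\ne v$. Then at most one component is unbalanced. If $D'$ components are balanced, then $2^{D'}$ divides $d$.*

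*Proof:* Put $X_u(z)=\sum_{m<d}\Delta_u(m)z^m$. At a $d$-th root of unity,
$$X_u(z)\overline{X_v(z)}=d\sum_{k<d}R_{uv}(k)z^k.$$
Hence at most one $X_u$ is nonzero at each such root. Taking $z=1$ proves the first claim.

Let $2^e$ be the largest power of two dividing $d$, and let $\zeta_j$ be a primitive $2^j$-th root of unity for $1\le j\le e$. For balanced $\Delta_u$, let $Q(z)$ be the sum of $z^m$ over those $0\le m<d$ with $\Delta_u(m)=1$. Then $Q(1)=d/2$ and $Q(\zeta_j)=X_u(\zeta_j)/2$.

If $X_u$ vanished at every $\zeta_j$, the product $\prod_{j=1}^e(1+z^{2^{j-1}})$ of their minimal polynomials would divide $Q$ in $\mathbb Z[z]$. Setting $z=1$ would give $2^e\mid d/2$, which is false. Each balanced component is thus nonzero at some $\zeta_j$, and no two share one. So $D'\le e$. $\square$

We shall use four constructions.

**C1.** The components are $D$ distinct nonconstant columns of a normalized Hadamard matrix of order $2^{\lceil\log_2(D+1)\rceil}\le2D$. The cycle is balanced, and $R_{uv}(0)=0$ for $u\ne v$.

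**C2.** Take a Hadamard matrix of order $2^{\lceil\log_2(2N)\rceil}$. Assign $N$ columns to $i_0$, and let all other states share $N$ further columns. Follow each row by its negative. The cycle is balanced and has length less than $8N$. Since $S_u(2m)=0$ and $S_u(2m+1)=\Delta_u(2m)$, we have $\Omega_{uv}=0$ whenever $u$ and $v$ use different columns.

**C3.** Put $y_1(n)=(-1)^n$ and $y_j(n)=(-1)^{n+\lfloor n/2^{j-1}\rfloor}$ for $j\ge2$. The partial sums of each $y_j$ lie in $\{0,\pm1\}$. For ACA-1, use $y_1,\dots,y_D$. For ACA-2, replace $y_D$ by the constant sequence $1$. The length for ACA-$r$ is $2^{D+1-r}$.

**C4.** Given a balanced word $\omega$ of length $d_0$, put
$$y_j(n)=\omega(n\bmod d_0)\,(-1)^{\lfloor n/(2^{j-1}d_0)\rfloor},\qquad1\le j\le D.$$
This cycle is balanced and has length $2^Dd_0$. The word is chosen in §6.

In C3 and C4, a shift by $2^{j-1}$ or $2^{j-1}d_0$, respectively, negates $y_j$. It fixes every earlier component, and also the constant sequence. Hence $R_{uv}\equiv0$ for $u\ne v$.

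## 4 The Averaged Actor Recursion

Assumptions (A) and (B) hold from now on. Call a random sequence $z(n)$ *negligible* if almost surely, for every $T>0$,
$$\max\Big\{\Big|\sum_{k=n}^mz(k)\Big|:\ \sum_{k=n}^ma(k)\le T\Big\}\to0\qquad(n\to\infty).$$
We write $z\approx z'$ if $z-z'$ is negligible. The terms of an almost surely convergent series are negligible.

Let $h(n)$ denote either critic, and let $\mathbb E_n$ denote expectation given the history before the sweeps of step $n$. Put $\kappa=(\min p)^s$ and $\mathrm{sp}(h)=\max h-\min h$, and define the norm
$$\|h\|=|h(i_0)|+(2/\kappa)\,\mathrm{sp}(h).$$
A *test function* is a function $V_m(\pi,h)$, $d$-periodic in $m$, whose size and Lipschitz constant in $\pi$ are $O(1+\|h\|)$. Write
$$\mathcal LV(n)=\mathbb E_nV_{n+1}(\pi(n),h(n+1))-V_n(\pi(n),h(n)).$$

**Lemma 2** *For fixed $\delta$, the following hold.*

*(i) $\|I+bA_\pi\|\le1-\kappa b/2$ for $0<b\le1/2$, and $\sup_n\mathbb E\|h(n)\|^2<\infty$.*

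*(ii) For every test function, $c(n)\mathcal LV(n)\approx0$ and $a(n)\mathcal LV(n)\approx0$.*

*(iii) If $\epsilon_n\to0$, any sequence bounded in absolute value by $\epsilon_na(n)(1+\|h(n)\|)$ is negligible.*

*Proof:* (i) Consider a sweep $h\mapsto h'$ with step-size $b$. Let $\chi$ indicate that every $\eta_i$ equals $i_0$, an event of conditional probability at least $\kappa$. From (2),
$$\mathrm{sp}(h')\le(1-b\chi)\,\mathrm{sp}(h)+b,\qquad|h'(i_0)|\le(1-b)|h(i_0)|+b\,\mathrm{sp}(h)+b.$$
The conditional mean of $(1-b\chi)^2$ is at most $1-\kappa b$. Minkowski's inequality therefore bounds $\mathrm{sp}(h)$ in $L^2$, and then $h(i_0)$. Taking conditional means also gives
$$\mathbb E\big[\|h'\|\mid\text{past}\big]\le(1-\kappa b/2)\|h\|+Cb.\tag{4}$$
With zero costs we may take $C=0$, and Jensen's inequality gives the operator bound.

(ii) Put $Z_n=V_n(\pi(n),h(n))$, and let $\gamma$ be $c$ or $a$. We split $\mathcal LV(n)$ into three terms:

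- a martingale difference that is bounded in $L^2$;
- the change in $V_{n+1}(\cdot,h(n+1))$ between $\pi(n)$ and $\pi(n+1)$, whose mean absolute value is $O(c(n))$;
- the difference $Z_{n+1}-Z_n$.

After multiplication by $\gamma(n)=O(c(n))$, the first two give almost surely convergent series because $\sum c(n)^2<\infty$. So does the third, by summation by parts, since $\gamma$ is monotone and $\sum\gamma(n)^2\mathbb EZ_{n+1}^2<\infty$.

(iii) Take $V=\|h\|$ and $\vartheta_n=1-(1-\kappa b(n)/2)^{L(n)}$. Iterating (4) gives $\vartheta_n\|h(n)\|\le C'\vartheta_n-\mathcal LV(n)$. Now $c(n)\vartheta_n$ lies between positive constant multiples of $a(n)$. By (ii), the sums of $a(n)(1+\|h(n)\|)$ over windows of length $T$ are almost surely bounded, which proves the claim. $\square$

By (i), every average of matrices $A_\pi$ is invertible. For a lagging or fast critic, $(I+b(n)A_\pi)^{L(n)}$ converges uniformly to a matrix $E_\pi$, and $\sup_\pi\|E_\pi\|<1$. For a lagging critic, $E_\pi=(I+bA_\pi)^L$ if $b>0$, and $E_\pi=e^{\beta A_\pi}$ if $b=0$. For a fast critic, $E_\pi=0$. Put
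$$J_\pi=(E_\pi-I)A_\pi^{-1},\qquad t_{ij}(k)=\ell_i^TE_\pi^kJ_\pi e_j.$$
Thus $t_{ij}(k)$ is the response read at state $i$ to a unit cost applied at state $j$, $k$ actor updates earlier. Define the *gain matrix*
$$\Gamma_{uv}(\pi)=\begin{cases}\sum_{k\ge0}R_{uv}(k)\,t_{i(u)i(v)}(k)&\text{(lagging or fast critic)},\\[2pt] \Omega_{uv}\,\ell_{i(u)}^Te_{i(v)}&\text{(slow critic)}.\end{cases}\tag{5}$$

Because each perturbation takes only two values, projection merely shifts and rescales it:
$$\Pi(\pi_v\pm\delta\Delta_v(m))=\tilde\pi_v\pm\delta w_v\Delta_v(m).$$
Here $\tilde\pi_v$ and $w_v$ depend only on $\pi_v$ and $\delta$, with $|\tilde\pi_v-\pi_v|\le\delta/2$ and $1/2\le w_v\le1$.

**Lemma 3** *If the critic is slow, assume that the cycle is balanced. Then $c(n)Y(n)\approx a(n)F^\delta(\pi(n))$ for a continuous function $F^\delta$ satisfying, uniformly in $\pi$,*
$$F_u^\delta(\pi)=\sum_v\Gamma_{uv}(\pi)\,w_v\,g_v(\pi)+O(\delta).\tag{6}$$
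*For ACA-1, the term $\bar\Delta_u\ell_{i(u)}^Th_{\tilde\pi}/\delta$ is to be added to the right side.*

*Proof:* Fix $u$ and one of the two signs. Write $\ell=\ell_{i(u)}$, $\pi^m=\Pi(\pi\pm\delta\Delta(m))$ and $Q_m(\pi,h)=A_{\pi^m}h+\bar K_{\pi^m}$. Taylor expansion gives
$$Q_m(\pi,h_{\tilde\pi})=\pm\delta\sum_vw_vg_v(\pi)\Delta_v(m)e_{i(v)}+O(\delta^2).\tag{7}$$
It suffices to find a continuous $\Phi^\pm$ such that
$$c(n)\Delta_u(n)\ell^Th(n+1)\approx a(n)\Phi^\pm(\pi(n)),\tag{8}$$
$$\Phi^\pm=\bar\Delta_u\ell^Th_{\tilde\pi}\pm\delta\sum_v\Gamma_{uv}w_vg_v+O(\delta^2).\tag{9}$$
In (8), we may replace $h(n+1)$ by $\mathbb E_nh(n+1)$, as the differences sum to a convergent martingale.

*Lagging or fast critic.* The maps $T_mh=h_{\pi^m}+E_{\pi^m}(h-h_{\pi^m})$ are uniform contractions. They have a unique periodic orbit $\bar h_{m+1}=T_m\bar h_m$, which is Lipschitz in $\pi$. Let $\Phi^\pm$ be the period mean of $\Delta_u(m)\ell^T\bar h_{m+1}$. The test function
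$$V_m=\sum_{k\ge m}\Delta_u(k)\ell^TE_{\pi^k}\cdots E_{\pi^m}(h-\bar h_m)-\sum_{k=0}^{m-1}\big(\Delta_u(k)\ell^T\bar h_{k+1}-\Phi^\pm\big)$$
satisfies
$$V_m(\pi,h)-V_{m+1}(\pi,T_mh)=\Delta_u(m)\ell^TT_mh-\Phi^\pm.$$
Moreover, $\mathbb E_nh(n+1)=T_nh(n)+o(1)(1+\|h(n)\|)$, with $T_n$ evaluated at $\pi(n)$. Lemma 2(ii) and (iii) give (8).

The difference $z_m=\bar h_m-h_{\tilde\pi}$ satisfies
$$z_{m+1}=E_{\pi^m}z_m+J_{\pi^m}Q_m(\pi,h_{\tilde\pi}).$$
Thus $z_m=O(\delta)$, and replacing the two matrices by $E_\pi$ and $J_\pi$ changes $z_m$ by $O(\delta^2)$. Summing this recursion and using (7) gives (9).

*Slow critic.* In this case
$$\mathbb E_nh(n+1)-h(n)=\beta(n)Q_n(\pi(n),h(n))+O(\beta(n)^2)(1+\|h(n)\|).$$
Let $\bar A$ be the period mean of $A_{\pi^m}$, and let $\bar h(\pi)$ be the zero of the period mean of $Q_m(\pi,\cdot)$. Let $G_m$ be any test function affine in $h$, with period mean $\bar G(\pi,h)=\xi(\pi)^Th+\xi_0(\pi)$. We apply Lemma 2(ii) and (iii) three times.

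First, $V_m=\sum_{k<m}(G_k-\bar G)$ with weight $a(n)$ gives $a(n)G_n\approx a(n)\bar G$ along $(\pi(n),h(n))$.

Second, $V=\xi^T\bar A^{-1}h$ with weight $c(n)$ gives $a(n)\xi^T\bar A^{-1}Q_n\approx0$. By the first step, this means $a(n)\xi^T(h(n)-\bar h)\approx0$. Hence
$$a(n)G_n(\pi(n),h(n))\approx a(n)\bar G\big(\pi(n),\bar h(\pi(n))\big).$$

Third, $V_m=S_u(m)\ell^Th$ with weight $c(n)$ gives
$$c(n)\Delta_u(n)\ell^T\mathbb E_nh(n+1)\approx-a(n)S_u(n)\ell^TQ_n.$$
So (8) holds with $\Phi^\pm$ the period mean of $-S_u(m)\ell^TQ_m(\pi,\bar h)$. The cycle is balanced, so (7) implies $\bar h=h_{\tilde\pi}+O(\delta^2)$. Using (7) again gives (9). $\square$

## 5 Lower Bounds on the Cycle Length

**Theorem 1** *Under Assumption (B), suppose that a cycle of length $d$ does not fail for ACA-$r$.*

*(i) If the critic is lagging, then $2^{sN+1-r}$ divides $d$.*

*(ii) If the critic is fast, then $d\ge sN+2-r$.*

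*(iii) If the critic is slow and the cycle is balanced, then $d\ge2N+1$.*

*Proof:* All our examples have the action-independent transition matrix
$$P=(1-\theta)I+\theta\mathbf 1\nu^T,\tag{10}$$
where $0<\theta\le1$ and $\nu$ is a positive probability vector. The cost in state $i$ is $K_0+\sum_{v:\,i(v)=i}f_v(\pi_v)$, where each $f_v$ has minimum zero and a nowhere vanishing derivative. Then $\Gamma$ depends on neither the policy nor the costs, and
$$g_v=f_v',\qquad\lambda_\pi-\min\lambda=\sum_v\nu_{i(v)}f_v(\pi_v).$$
The set $M$ is a single vertex. Let $\mathcal G=\{\pi:\lambda_\pi\le\min\lambda+1/24\}$.

*Step 1: a criterion for failure.* Suppose there are a coordinate $u$ and a sign $\sigma$ such that, for all small $\delta$,
$$\sigma\pi_u\le0\quad\text{and}\quad\sigma F_u^\delta(\pi)\le-1\qquad\text{for all }\pi\in\mathcal G.\tag{11}$$
Consider the event that $\pi(n)\in\mathcal G$ for all large $n$. On this event, the projection at the endpoint $\sigma$ is eventually inactive, so
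$$\sigma\pi_u(n+1)\ge\sigma\pi_u(n)-\sigma c(n)Y_u(n).$$
By Lemma 3, $\sigma\pi_u$ then increases by at least $3-o(1)$ over a late window of length $3$. This is impossible in $[-1,1]$. The event therefore has probability zero, and the cycle fails.

*Step 2: ACA-1 needs a balanced cycle.* Let the critic be lagging or fast, and suppose $\bar\Delta_u\ne0$. Take $\theta=1$, $\nu_{i(u)}\ge1/3$, $K_0=1/2$ and $\sigma=-\operatorname{sign}\bar\Delta_u$. Put $f_u(x)=(1+\sigma x)/8$, and use $(1+x)/(8N)$ for every other coordinate. The costs lie in $[1/2,1]$, so for every $\pi$ and $i$,
$$\ell_i^Th_\pi=\bar K_\pi(i)-\bar K_\pi(i_0)+2\lambda_\pi\ge1/2.$$
On $\mathcal G$ we have $f_u\le1/8$, that is, $\sigma\pi_u\le0$. The additional term in Lemma 3 dominates for small $\delta$, giving (11).

*Step 3: an off-diagonal gain causes failure.* By Step 2, we may now use (6) without the additional term. Suppose $u\ne v$, and $\Gamma_{uv}\ne0$ for some chain (10) with $\nu_{i(u)},\nu_{i(v)}\ge1/3$. Put $\tau=-\operatorname{sign}\Gamma_{uv}$, $K_0=0$ and
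$$f_u(x)=\frac{1+x}8,\qquad f_v(x)=\frac{1-e^{-\Lambda(1+\tau x)}}4.$$
Use $(1+x)/(4N)$ for every other coordinate. The costs lie in $[0,1]$.

On $\mathcal G$, both $f_u$ and $f_v$ are at most $1/8$. Hence $\pi_u\le0$ and $\tau f_v'\ge\Lambda/8$ there. The $v$-term of (6) is thus at most $-|\Gamma_{uv}|\Lambda/16$, while the other terms of the sum do not depend on $\Lambda$. Choosing first $\Lambda$ large and then $\delta$ small gives (11) with $\sigma=1$.

Consequently $\Gamma_{uv}=0$ for every such chain.

*Step 4: the gains determine the correlations.* Let the critic be lagging or fast. Fix $u\ne v$, and write $i=i(u)$ and $j=i(v)$. For (10) with $\theta<1$,
$$A\mathbf 1=-\mathbf 1,\qquad A(e_j+\alpha\mathbf 1)=-\theta(e_j+\alpha\mathbf 1),\qquad\alpha=\frac{\theta\nu_j-1_{\{j=i_0\}}}{1-\theta}.$$
On an eigenvector with eigenvalue $-\theta$, the matrix $E$ acts as a scalar $\rho_\theta$, and $J$ acts as $(1-\rho_\theta)/\theta$. Here $\rho_\theta$ is $(1-b\theta)^L$ or $e^{-\beta\theta}$ for a lagging critic, and $0$ for a fast critic. Therefore
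$$\Gamma_{uv}=\ell_i^Te_j\,\psi(\theta)+2\alpha\big(\psi(\theta)-\psi(1)\big),\qquad\psi(\theta)=\frac{1-\rho_\theta}\theta\sum_{k\ge0}R_{uv}(k)\rho_\theta^k.$$
Since $s\ge2$, we may vary $\nu_j$ over $(1/3,1/2)$ while keeping $\nu_i\ge1/3$. This varies $\alpha$, so Step 3 forces
$$\psi(\theta)=\psi(1)\qquad(0<\theta<1).\tag{12}$$

For a lagging critic, invert $\theta\mapsto\rho_\theta$ as $\theta(\rho)=(1-\rho^{1/L})/b$ or $\theta(\rho)=-\beta^{-1}\log\rho$. Since $R_{uv}$ is periodic, (12) says that
$$\frac{\sum_{k<d}R_{uv}(k)\rho^k}{\sum_{k<d}\rho^k}=\psi(1)\,\theta(\rho)$$
on an interval. Both sides are real analytic on $(0,\infty)$, so they agree there. The left side is bounded, whereas $\theta(\rho)$ is unbounded. Hence $\psi(1)=0$ and $R_{uv}\equiv0$. Lemma 1 and Step 2 prove (i).

For a fast critic, $\psi(\theta)=R_{uv}(0)/\theta$, so (12) gives $R_{uv}(0)=0$. The $D$ components are thus orthogonal in $\mathbb R^d$. For ACA-1 they are also orthogonal to the constant sequence. This proves (ii).

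*Step 5: the slow critic.* By (5) and Step 3, $\Omega_{uv}=0$ whenever $u\ne v$ and $i(v)\in\{i(u),i_0\}$. Restrict $\Omega$ to the $2N$ coordinates of $i_0$ and one other state. The restriction is block triangular with diagonal blocks $I/2$, so it is invertible. These $2N$ balanced sequences are therefore linearly independent, and $2N\le d-1$. $\square$

**Remark 2.** The steep cost in Step 3 serves only to make the loss an absolute constant. Take instead $f_v(x)=(1+\tau x)/8$, and give all other coordinates a sufficiently small positive slope. Then $F_u^\delta$ is negative on the whole cube for small $\delta$, and the argument of Step 1 shows that $\pi_u(n)>0$ infinitely often, although its optimal value is $-1$. The same lengths are thus necessary for consistency even when costs are affine.

## 6 Convergence Analysis

Cancelling the off-diagonal gains is not enough for convergence. The diagonal gains must also be positive, and with a lagging critic they depend on the MDP. We first show that these two properties suffice.

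We use the projected ODE theorem of (Kushner & Clark, 1978, §5.3) in the following form. Let $F$ be continuous, let $a(n)\to0$ with $\sum a(n)=\infty$, and let
$$\pi(n+1)=\Pi\big(\pi(n)-a(n)F(\pi(n))+z(n)\big)$$
with $z$ negligible. Interpolate the iterates linearly, using time steps $a(n)$. Then every sequence of time shifts tending to infinity has a subsequence along which the shifted paths converge locally uniformly. The limit solves $\dot\pi=-F(\pi)$ projected on the tangent cone of the cube.

**Lemma 4** *Suppose $\Gamma(\pi)$ is diagonal with positive diagonal entries, for every MDP satisfying (A) and every $\pi$. For ACA-1 or a slow critic, suppose also that the cycle is balanced. Then the cycle is consistent.*

*Proof:* By (1), (6) and compactness, $F_u^\delta=\gamma_u\partial_u\lambda+O(\delta)$. Here $\gamma_u$ is bounded above, and below by some $\gamma_->0$, uniformly in $\pi$ and $\delta$.

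Let $\chi(\pi)$ be the Euclidean length of the projection of $-\nabla\lambda_\pi$ on the tangent cone. It is lower semicontinuous and vanishes exactly on $M$. If the projection blocks coordinate $u$ of the ODE, the inward part of $-\partial_u\lambda$ is $O(\delta)$. Thus along every solution, almost everywhere,
$$\dot\lambda\le-\gamma_-\chi^2+C\delta.\tag{13}$$

Fix $\eta>0$. Solutions have uniformly bounded speed. By (13), there is an $\epsilon>0$ such that, for all small $\delta$, any solution starting at distance at least $\eta$ from $M$ lowers $\lambda$ by $\epsilon$ within a fixed time.

Sard's theorem, applied on each face of the cube, shows that the compact set $\lambda(M)$ has measure zero. We can therefore choose finitely many nondegenerate closed intervals, disjoint from $\lambda(M)$, so that every open subinterval of $[0,1]$ of length $\epsilon$ contains one. For small $\delta$, (13) bounds $\dot\lambda$ above by a negative constant whenever $\lambda$ lies in one of them.

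Suppose $\pi(n)$ has a limit point at distance at least $\eta$ from $M$. By Lemma 3 and the ODE theorem, the upper and lower limits of $\lambda_{\pi(n)}$ differ by at least $\epsilon$. The interpolated path then crosses one of the chosen intervals $[l,l']$ upwards infinitely often. Shift time to the last visit to level $l$ in each crossing. A limit of these shifts starts at level $l$ and remains in $[l,l']$ for a positive time. This contradicts $\dot\lambda<0$ there. $\square$

The next lemma gives bounds for a lagging critic that are uniform in the MDP and the number of states. Fix $\pi$ and $i$, drop them from the notation, and put
$$t(k)=t_{ii}(k),\qquad W(m)=\sum_{k<m}t(k),\qquad\hat t(z)=\sum_{k\ge0}t(k)z^k=\ell_i^T(I-zE)^{-1}Je_i.$$
Let $\rho=(1-b)^L$ if $b>0$, and $\rho=e^{-\beta}$ if $b=0$. In both cases $4^{-\beta}\le\rho\le e^{-\beta}$ and $1-\rho\le\beta$.

**Lemma 5** *For a lagging critic, $\|E\|_\infty\le2$ and $\|J\|_\infty\le2\beta$. For $|z|=1$ with $z\ne1$,*
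$$\|(I-zE)^{-1}\|_\infty\le\frac{2\big(|1-z|+2(1-\rho)\big)}{\rho\,|1-z|^2}.\tag{14}$$
*Moreover, for $m\ge1$,*
$$W(1)\ge\rho(1-\rho),\qquad W(m)\le mW(1)+\beta+2.\tag{15}$$

*Proof:* We treat $b>0$. The case $b=0$ follows by taking step-size $\beta/L$ and letting $L\to\infty$.

Put $\tilde P=(1-b)I+bP$. Induction gives $(I+bA)^n=\tilde P^n-\mathbf 1\varphi_n^T$, where
$$\varphi_0=0,\qquad\varphi_{n+1}^T=(1-b)\varphi_n^T+be_{i_0}^T\tilde P^n.$$
Thus $\varphi_n\ge0$ has total mass $1-(1-b)^n$. The bounds on $E$ and on $J=b\sum_{n<L}(I+bA)^n$ follow.

Write $\tilde P^L=\rho I+(1-\rho)P'$ with $P'$ stochastic. Then
$$\|(I-z\tilde P^L)^{-1}\|_\infty\le\frac1{|1-z\rho|-(1-\rho)}=\frac{|1-z\rho|+1-\rho}{\rho|1-z|^2}.$$
If $x=(I-z\tilde P^L)^{-1}y$, direct substitution gives
$$(I-zE)^{-1}y=x-\frac{z\varphi_L^Tx}{1-z\rho}\mathbf 1.$$
This vector has norm at most $2\|x\|_\infty$. Since $|1-z\rho|\le|1-z|+1-\rho$, we obtain (14).

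Next let $h_n=b\sum_{k<n}(I+bA)^ke_i$, so that $W(m)=\ell_i^Th_{mL}$. Let $U_n=b\sum_{k<n}\tilde P^ke_i$. The vector $h_n-U_n$ is a multiple of $\mathbf 1$, and
$$h_{n+1}(i_0)=(1-b)h_n(i_0)+b\tilde P^n(i_0,i).$$
In particular, $0\le h_n(i_0)\le1$. Let $\tau\ge0$ be the hitting time of $i$ from $i_0$ under $\tilde P$. The strong Markov property gives
$$\ell_i^Th_n=\mathbb E\big[U_n(i)-U_{(n-\tau)^+}(i)\big]+2h_n(i_0).$$
It also shows that $U_n(i)$ is subadditive in $n$. Its increments lie in $[0,b]$.

At $n=mL$, the expression in brackets is therefore at most $\beta$ when $\tau<L$, and at most $mU_L(i)$ otherwise. At $n=L$, we obtain $W(1)\ge\Pr(\tau\ge L)U_L(i)$. Together these prove the second inequality in (15).

If $i\ne i_0$, then $\Pr(\tau\ge L)\ge\rho$ and $U_L(i)\ge1-\rho$. If $i=i_0$, then $W(1)=2h_L(i_0)\ge2\beta(1-b)^{L-1}$. Either way, the first inequality follows. $\square$

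**Theorem 2** *Under Assumption (B), ACA-$r$ has a cycle of the following length that is consistent on the MDPs satisfying (A).*

*(i) For a lagging critic, $d_0(\beta)2^{sN}$, where $d_0$ depends only on $\beta$. If $\beta\le\beta_0$, an absolute positive constant, length $2^{sN+1-r}$ suffices.*

*(ii) For a fast critic, at most $2sN$.*

*(iii) For a slow critic, less than $8N$, with a balanced cycle.*

*Proof:* We verify the hypotheses of Lemma 4. For (iii), construction C2 gives a diagonal gain matrix with entries $1/2$ or $1$.

For (ii), C1 gives a diagonal matrix with entries $\ell_i^Th$, where $h=-A_\pi^{-1}e_i$. Here $h(i_0)=q_\pi(i)$, and $h(j)=(P_\pi h)(j)-q_\pi(i)$ for $j\ne i$. The maximum of $h$ must therefore occur at $i$, and
$$-\ell_i^TA_\pi^{-1}e_i\ge2q_\pi(i)>0.\tag{16}$$

For (i), C3 and C4 give diagonal gain matrices, so only positivity remains. For a real periodic sequence $y$, let $\mu_y$ be its spectral measure on the unit circle, so that its autocorrelation at lag $k$ is $\int z^k\,d\mu_y$. A component $y$ has gain $\int\hat t\,d\mu_y$. If $y$ is balanced with partial sum sequence $S$, then $d\mu_y=|1-z|^2d\mu_S$.

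*Small $\beta$.* Since $\|A\|_\infty\le3$, we have $E=I+O(\beta)$ and $J=\beta I+O(\beta^2)$ for $\beta\le1$, with absolute constants. We claim that
$$(I-zE)^{-1}-(1-z)^{-1}I=O\big(\beta/|1-z|^2\big).$$
If $|1-z|<\beta$, each term on the left obeys this bound, by (14). Otherwise, write the difference as $z(1-z)^{-1}(E-I)(I-zE)^{-1}$ and apply (14). It follows that
$$\hat t(z)=\frac{\beta\,\ell_i^Te_i}{1-z}+O\Big(\frac{\beta^2}{|1-z|^2}\Big).$$

On the unit circle, $\operatorname{Re}(1-z)^{-1}=1/2$. For a balanced component of C3, we have $|S|\le1$, so $\mu_S$ has mass at most one. Its gain is therefore at least $\beta/2-C\beta^2$, which is positive for $\beta\le\beta_0$. The constant component has gain $\hat t(1)$, which is the quantity in (16). Thus C3 is consistent.

*General $\beta$.* For an even $B$, concatenate independent, uniformly chosen balanced words of length $B$. The limiting autocorrelation of this sequence is
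$$R_*(0)=1,\qquad R_*(k)=-\frac{(B-k)^+}{B(B-1)}\quad(k\ge1).$$
By (15),
$$\sum_{k\ge0}R_*(k)t(k)=W(1)-\frac1{B(B-1)}\sum_{m=2}^B\big(W(m)-W(1)\big)\ge\frac{W(1)}2-\frac{\beta+2}B.$$
Choose $B$, depending only on $\beta$, so that this is at least $\epsilon_\beta=4^{-\beta}(1-e^{-\beta})/4$.

By the strong law, we can fix a realization whose partial sum sequence has its expected limiting autocorrelation at every lag. These partial sums have mean zero and are independent across words. Their limiting spectral measure $\mu_*$ thus has only finitely many nonzero Fourier coefficients, and hence no atoms. The Fourier coefficients of $|1-z|^2d\mu_*$ are the $R_*(k)$.

In C4, let $\omega$ be the first $d_0$ terms of this realization, where $B$ divides $d_0$. The partial sum sequence $S_j$ of $y_j$ consists of signed copies of that of $\omega$, and is bounded by $B$. At lag $k$, the junctions affect at most $k$ out of every $d_0$ products. Hence $\mu_{S_j}\to\mu_*$ weakly as $d_0\to\infty$, uniformly in $j$.

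Now consider the functions $|1-z|^2\hat t(z)$, over all MDPs, policies, states and values of $b$, with $\beta$ fixed. By Lemma 5, they are uniformly bounded. By that lemma and the resolvent identity, they are equicontinuous on every compact subset of the circle that omits $1$. Since $\mu_*(\{1\})=0$,
$$\int|1-z|^2\hat t\,d\mu_{S_j}\longrightarrow\int|1-z|^2\hat t\,d\mu_*\ge\epsilon_\beta,$$
uniformly over this family and over $j$. For some $d_0=d_0(\beta)$, every diagonal gain is therefore positive. Thus C4 is consistent. $\square$

## 7 Conclusions

We determined the order of the shortest convergent sign cycle for the algorithms ACA-1 and ACA-2 in three regimes. The length is not monotone in the effort spent on the critic. It is $\Theta(N)$ for a slow critic with a balanced cycle, $\Theta(2^{sN})$ for a lagging critic with fixed $\beta$, and $\Theta(sN)$ for a fast critic. The exponential bound arises because a lagging critic weights past perturbations at a rate set by the unknown MDP. Cancellation for every such rate requires zero cross-correlation at every lag.

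The lower bounds concern guarantees over a whole class of MDPs. The examples depend on the cycle and have their optimum on the boundary, and those with a constant loss may have steep costs. We have not determined the length needed for a prescribed error under a fixed bound on cost derivatives. It would also be useful to find the least factor $d_0(\beta)$ for large $\beta$, and to treat perturbations with more than two values, to which Lemma 1 does not apply.

## References

Abdulla, M.S., & Bhatnagar, S. 2005. *Reinforcement Learning Based Algorithms for Average Cost Markov Decision Processes*. Technical Report IISc-CSA-TR-2005-6, Indian Institute of Science.

Ariyur, K.B., & Krstić, M. 2003. *Real-Time Optimization by Extremum-Seeking Control*. Hoboken, NJ: Wiley.

Benveniste, A., Métivier, M., & Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Berlin: Springer.

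Bhatnagar, S., & Kumar, S. 2004. A simultaneous perturbation stochastic approximation-based actor-critic algorithm for Markov decision processes. *IEEE Transactions on Automatic Control*, **49**(4), 592–598.

Bhatnagar, S., Fu, M.C., Marcus, S.I., & Wang, I-J. 2003. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Transactions on Modeling and Computer Simulation*, **13**, 180–209.

Chandramouli, K., Prabuchandran, K.J., Sai Koti Reddy, D., & Bhatnagar, S. 2017. Generalized deterministic perturbations for stochastic gradient search. arXiv:1702.06250.

Dürr, H.-B., Stanković, M.S., Ebenbauer, C., & Johansson, K.H. 2013. Lie bracket approximation of extremum seeking systems. *Automatica*, **49**(6), 1538–1552.

Konda, V.R., & Borkar, V.S. 1999. Actor-critic type learning algorithms for Markov decision processes. *SIAM Journal on Control and Optimization*, **38**(1), 94–123.

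Kushner, H.J., & Clark, D.S. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer.

Lauand, C.K., & Meyn, S. 2022. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371.

Prashanth, L.A., Bhatnagar, S., Bhavsar, N., Fu, M., & Marcus, S.I. 2018. Random directions stochastic approximation with deterministic perturbations. arXiv:1808.02871.

Shum, K.W., Chen, C.S., Sung, C.W., & Wong, W.S. 2009. Shift-invariant protocol sequences for the collision channel without feedback. *IEEE Transactions on Information Theory*, **55**(7), 3312–3322.

Spall, J.C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, **37**, 332–341.

Spall, J.C. 1997. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, **33**(1), 109–112.

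Tadić, V.B., & Doucet, A. 2017. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, **27**(6), 3255–3304.

Zhang, Y., Shum, K.W., & Wong, W.S. 2009. On pairwise shift-invariant protocol sequences. *IEEE Communications Letters*, **13**(6), 453–455.
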